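\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\Trep}{T^{\mathrm{rep}}}
\newcommand{\Treset}{T^{\mathrm{reset}}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\wM}{\widetilde M}
\newcommand{\wU}{\widetilde U}
\newcommand{\bR}{\overline R}

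\title{The Cost of Identifying Equivariant Dynamics Without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Symmetry reduces the number of observations needed to identify a dynamical system. When all observations come from one trajectory, however, the system chooses its own inputs, and equivariance restricts where it can go. In this work, we ask how much such a learner loses against one that may \emph{reset} the system to any state before each observation. We first show that the loss is bounded. For every finite linear group and every sufficiently large degree $k$, a generic trajectory identifies an equivariant polynomial system on $\CC^d$ within a constant number of steps of the best design with resets, although both require order $k^d$ observations. We give this length explicitly, up to the same constant. It agrees with the representation-theoretic lower bound of Tahmasebi and Weber when the group has no reflections, and it exceeds that bound by order $k^{d-1}$ exactly when the reflections have no common eigenvector. We then show that for every permutation group and every $k\ge2$ there is no loss at all, and the exact length is the number of orbits of monomials. For other groups, the loss can be infinite in low degree. The proofs combine the anti-integrable limit of dynamical systems with the uniform position theorem and Cayley--Bacharach duality.
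\end{abstract}

\clearpage
\tableofcontents

\section{Introduction}

An experimenter who can prepare a system in any state is able to probe its governing law wherever the law is least known. Many systems of scientific interest offer no such access. They can be watched but not restarted, so that each state is both the outcome of one experiment and the input to the next.

Prior knowledge of a symmetry makes such data more valuable, since one observed transition reveals all of its transformed copies. \citet{TW} recently introduced a measure of this benefit: the shortest trajectory that generically identifies a system that is linear in given features and equivariant under a finite group $G$. This length is also the benchmark for their symmetry discovery algorithms. They express it through the generic ranks of certain design matrices, and bound it from below by counting parameters in each isotypic block. The bound is attained for linear systems and for Abelian groups. For nonlinear systems and general groups, the ranks are not evaluated, and it was not known when the length is even finite.

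The difficulty is that equivariance also restricts the data. Without symmetry, the unknown map has enough parameters to steer a trajectory through general points for as long as identification takes. With symmetry, some blocks can run out of parameters long before others are identified. From then on, the states satisfy algebraic relations, and results on interpolation at general points no longer apply.

We therefore study the \emph{cost of having no resets}: the difference between the trajectory length needed for identification and the number of freely chosen states that would suffice. We work with full polynomial features and noiseless observations.

First, we prove that for every finite group this cost stays bounded as the degree grows, and we compute both quantities up to an additive constant. The answer is a parameter count that has to be corrected for the reflections in the group. Second, we give exact answers for all permutation groups and, in large degree, for all reflection groups. In these cases resets do not save a single observation.

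Our contributions are the following:
\begin{itemize}
\item We determine the single-trajectory sample complexity of equivariant polynomial systems of large degree for every finite group, up to an additive constant, and show that no design with resets does better.
\item We identify reflections as the only reason for the representation-theoretic lower bound to fail by an unbounded amount, and characterize when it fails by order $k^{d-1}$.
\item We prove that for permutation groups the sample complexity equals the dimension of the space of invariant features, in every dimension and every degree $k\ge2$.
\end{itemize}

\section{Related Work}

The closest work is \citet{TW}, whose model and notion of generic identifiability we adopt. For permutation groups they bound the trajectory length by the largest active multiplicity, using coordinatewise squaring and a rearrangement inequality. Our exact formula for these groups refines that argument by using entire group orbits of states. Our theorem for general groups uses a different method.

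Identifiability from one trajectory has been studied extensively for differential equations; see, for example, \citet{SRS}. \citet{Sontag} shows that $2r+1$ generic experiments suffice for an analytic model with $r$ parameters. \citet{BHOT} prove that for linearly parameterized analytic systems, either almost every input identifies the system or none does. These results do not locate the threshold for an equivariant class. For independent noisy samples, a finite group is known to multiply the effective sample size by its order \citep{TJ}, which agrees with the leading term of our formula. For the use of invariant theory to parameterize equivariant polynomial models, see \citet{BSV} and \citet{LK}.

Identification with resets is an interpolation problem. Asymptotic interpolation theorems at general points go back to \citet{HS} and \citet{AH}. For vector bundles on curves, see \citet{Atanasov} and \citet{LV}; the obstruction behind our lower bound, a subbundle with too many sections for its rank, is familiar there. Interpolation on unions of group orbits is considered by \citet{LdL} and \citet{XT}. In all of these works the nodes are general or freely chosen. Ours must be consecutive iterates of the very map being interpolated.

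Finally, we borrow several ideas. The anti-integrable limit, in which trajectories follow arbitrary sequences from a finite set, is due to \citet{AA}. The uniform position theorem is due to \citet{Harris}. Lemma~\ref{lem:plateau} adapts to a finite set the stationarity argument of \citet{Adlandsvik}, \citet{Nenashev}, and \citet{TBC}. Dense orbits near a fixed point with multiplicatively independent eigenvalues appear in \citet{ABR}. Proposition~\ref{prop:submodule} is a counterpart of the stability of bundles arising from irreducible unitary representations \citep{NS}.

\section{Problem Statement}

We begin with the model and the two observation schemes to be compared. Background results are collected in Appendix~\ref{app:prelim}.

\subsection{Equivariant polynomial systems}

\paragraph{Dynamics.}
Let $V=\CC^d$, and let $G\le\mathrm{GL}(V)$ be a finite group. We consider systems
\[
x_{t+1}=f(x_t),\qquad f(x)=W\Phi_{\le k}(x),
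\]
where $\Phi_{\le k}$ lists the $m=\binom{d+k}{d}$ monomials of degree at most $k$, and $W\in\CC^{d\times m}$ is unknown. The system is \emph{equivariant} if $f(gx)=gf(x)$ for all $g\in G$ and $x\in V$. The equivariant systems form a vector space $\mathcal F^G_{\le k}$.

\paragraph{Multiplicities.}
Let $\sigma$ be an irreducible representation of $G$ on a space $V_\sigma$ of dimension $d_\sigma$. We write $m_\sigma(k)$ for its multiplicity in the feature space, which is the dimension of the space of equivariant polynomial maps $V\to V_\sigma$ of degree at most $k$. For the trivial representation, this is the dimension $N_k$ of the space of invariant polynomials of degree at most $k$. These numbers are given by Molien's formula,
\begin{equation}\label{eq:molien}
\sum_{k\ge0}m_\sigma(k)\,t^k
=\frac1{|G|}\sum_{g\in G}\frac{\overline{\operatorname{tr}\sigma(g)}}{(1-t)\det(I-tg)}.
\end{equation}

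\subsection{Identification with and without resets}

Observing $f$ at a set of states determines $f$ if and only if no nonzero element of $\mathcal F^G_{\le k}$ vanishes on that set. We call such a set \emph{determining}.

\begin{definition}[Identification thresholds]
The \emph{trajectory threshold} $T_k(G)$ is the least $T$ such that $\{x_0,\ldots,x_{T-1}\}$ is determining for almost every $(f,x_0)\in\mathcal F^G_{\le k}\times V$, or $\infty$ if there is no such $T$. The \emph{reset threshold} $\Treset_k(G)$ is the least cardinality of any determining set.
\end{definition}

The first quantity is $T_{\Phi_{\le k}}(G)$ in the notation of \citet{TW}. The second is a lower bound for every scheme that observes transitions, including multiple trajectories and adaptively chosen states. Counting equations in each isotypic block gives
\[
\Trep_k(G)\coloneqq\max_{\pi\subseteq V}\left\lceil\frac{m_\pi(k)}{d_\pi}\right\rceil
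\le\Treset_k(G)\le T_k(G),
\]
where $\pi$ ranges over the irreducible constituents of $V$. The left side is the representation-theoretic lower bound of \citet{TW}.

They also give an incomplete monomial dictionary for which no trajectory suffices. The same failure can occur with full polynomial features.

\begin{example}[Resets can be indispensable]\label{ex:infinite}
Let $Q_8\le\mathrm{SL}_2(\CC)$ be the quaternion group. Let $G$ consist of the maps $(u,v)\mapsto(\zeta gu,\zeta^4v)$ of $\CC^2\oplus\CC$, with $g\in Q_8$ and $\zeta^5=1$. A term of bidegree $(i,j)$ in $(u,v)$ can occur in the first component of an equivariant map only if $i$ is odd and $i-j\equiv1\pmod5$. It can occur in the second only if $i$ is even and $i-j\equiv4\pmod 5$. For $k=4$, this leaves
\[
f(u,v)=\bigl(c_0u,\;c_1p_1(u)+c_2p_2(u)+c_3v\bigr),
\qquad p_1=u_1^4+u_2^4,\quad p_2=u_1^2u_2^2 .
\]
Three general states determine $f$. Along a trajectory, however, $u$ stays on a line, so a nonzero combination of $p_1$ and $p_2$ vanishes at all times. Thus $\Treset_4(G)=3$ and $T_4(G)=\infty$.
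\end{example}

This leads to the question studied in this paper.
\begin{tcolorbox}
\emph{For an arbitrary finite group, how many more transitions does a single trajectory need than the best design with resets, and how many does either of them need?}
\end{tcolorbox}

\section{Main Results}

We treat arbitrary finite groups first, and then two families for which the thresholds can be found exactly. Proofs are given in Appendix~\ref{app:proofs}. Asymptotic notation refers to $k\to\infty$ with $G$ fixed.

\subsection{Sample complexity for arbitrary finite groups}

\paragraph{Reflections.}
An element $g\in G$ is a \emph{reflection} if its fixed space is a hyperplane. Let $G_0$ be the normal subgroup generated by the reflections in $G$, and let $V^{G_0}$ be its fixed space. Define
\[
(e,U)\coloneqq
\begin{cases}
\bigl(0,\;V^{G_0}\bigr)&\text{if }V^{G_0}\ne0,\\[2pt]
\bigl(1,\;\operatorname{End}_{G_0}(V)\bigr)&\text{if }V^{G_0}=0 .
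\end{cases}
\]
Thus $U$ is the space of $G_0$-equivariant maps $V\to V$ of the lowest possible degree $e$. The group $G$ acts on $U$ by conjugation. In the second case, $U$ is the permutation representation on the irreducible $G_0$-summands of $V$.

\begin{definition}[Corrected parameter count]
We set
\[
\tau_k(G)\coloneqq\max_{\sigma\subseteq U}\frac{m_\sigma(k-e)}{d_\sigma},
\]
where $\sigma$ ranges over the irreducible constituents of $U$.
\end{definition}

This number can be read off from \eqref{eq:molien}. It involves no generic ranks and no dynamics.

\begin{theorem}[Bounded cost of having no resets]\label{thm:main}
For every finite group $G\le\mathrm{GL}_d(\CC)$, there are constants $C$ and $k_0$ such that, for all $k\ge k_0$,
\[
\tau_k(G)\;\le\;\Treset_k(G)\;\le\;T_k(G)\;\le\;\tau_k(G)+C .
\]
\end{theorem}

The theorem also tells us how accurate the uncorrected count is.

\begin{corollary}[Accuracy of the representation-theoretic bound]\label{cor:gap}
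Let $d\ge2$. Then $T_k(G)=m/|G|+O(k^{d-1})$, and
\[
T_k(G)-\Trep_k(G)=
\begin{cases}
O(1)&\text{if $G_0$ fixes a nonzero vector},\\
O(k^{d-2})&\text{if $G_0$ preserves a line},\\
\Theta(k^{d-1})&\text{if $G_0$ preserves no line}.
\end{cases}
\]
In particular, $T_k(G)=\Trep_k(G)+O(1)$ for every group without reflections, and hence for every finite subgroup of $\mathrm{SL}_d(\CC)$.
\end{corollary}

\begin{example}[Icosahedral symmetry]
The rotation group of the icosahedron acts irreducibly on $V=\CC^3$ and has no reflections, so $T_k=m_V(k)/3+O(1)$. Here all but boundedly many of the observed scalar equations are independent. The full icosahedral group is generated by reflections and preserves no line. For this group, order $k^2$ of the equations are redundant, however the determining states are chosen.
\end{example}

\begin{remark}[Trajectories are not general points]
The tuple $(x_0,\ldots,x_{T-1})$ depends on $d+\dim\mathcal F^G_{\le k}$ parameters, and $\dim\mathcal F^G_{\le k}\le d\,\Trep_k(G)$. In the last case of Corollary~\ref{cor:gap}, trajectories of length $T=T_k(G)$ therefore lie in a subvariety of $V^T$ of codimension $\Omega(k^{d-1})$. Theorem~\ref{thm:main} says that all these constraints together cost only $O(1)$ observations.
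\end{remark}

\paragraph{Proof strategy.}
Let $F$ be an equivariant map. As $\varepsilon\to0$, trajectories of $F/\varepsilon$ can follow any sequence of nondegenerate zeros of $F$. For the purpose of computing generic ranks, this provides resets to a finite set $Z$, which we can arrange to contain about $d!\,\tau_k(G)$ group orbits. By the uniform position theorem, all collections of equally many orbits are equally informative.

If too many orbits were needed, this uniformity would produce a large space of equivariant maps whose values at each $z\in Z$ lie in a subspace $L_z\subseteq V$. The main step is to show that these subspaces, which are defined only on a finite set, come from equations on $V$ of degree bounded independently of $k$. We derive this from Cayley--Bacharach duality. The solutions of such equations can then be counted by invariant theory, and this is where the reflections enter.

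\subsection{Exact thresholds}

\paragraph{Permutation groups.}
When $G$ permutes the coordinates, $N_k$ is the number of $G$-orbits on the monomials of degree at most $k$. Learning a single invariant scalar polynomial takes $N_k$ evaluations. A trajectory of the same length identifies the whole system.

\begin{theorem}[Permutation groups]\label{thm:perm}
For every $G\le S_d$ and every $k\ge2$,
\[
T_k(G)=\Treset_k(G)=\Trep_k(G)=N_k .
\]
\end{theorem}

The earlier bound was $\max_{\pi\subseteq V}m_\pi(k)$ \citep{TW}, which is larger by a factor tending to $\max_{\pi\subseteq V}d_\pi$ as $k$ grows.

\begin{example}[Symmetric groups]
For $S_d$ with $d>k$, the exact threshold is $\sum_{r=0}^kp(r)$, where $p$ is the partition function. At $k=2$ this is the known value $4$. At $k=4$ it is $12$, against the earlier bound $14$, and at $k=10$ it is $139$, against $284$.
\end{example}

\paragraph{Reflection groups.}
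If $G=G_0$, then $G$ acts trivially on $U$, and the corrected count is attained exactly.

\begin{proposition}[Reflection groups]\label{prop:refl}
If $G$ is generated by reflections and $k\ge2|G|$, then
\[
T_k(G)=\Treset_k(G)=\tau_k(G)=N_{k-e}.
\]
\end{proposition}

\begin{example}[Symmetries of a triangle]
Let $G=S_3$ act irreducibly on $\CC^2$. Its invariants are generated in degrees $2$ and $3$, and its equivariant maps are freely generated over them in degrees $1$ and $2$. For $k\ge12$, we obtain
\[
T_k(G)=N_{k-1}=\#\{(i,j)\in\mathbb Z_{\ge0}^2:2i+3j\le k-1\},
\qquad
\Trep_k(G)=\left\lceil\frac{N_{k-1}+N_{k-2}}2\right\rceil.
\]
The difference is $k/12+O(1)$.
\end{example}

\begin{remark}[Real systems]
If $G$ consists of real matrices, all thresholds are unchanged when states and coefficients are required to be real. Indeed, they are decided by the nonvanishing of polynomial minors, and a nonzero polynomial is nonzero at almost every real point.
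\end{remark}

The results of this section amount to the following.
\begin{tcolorbox}
For a fixed finite group and large degree, watching one generic trajectory is as efficient as designing the experiment, up to a constant number of transitions. The common length is a parameter count corrected for reflections. For permutation groups, the two lengths coincide in every degree $k\ge2$.
\end{tcolorbox}

\section{Conclusion and Future Work}

We compared identification of equivariant polynomial dynamics from one trajectory with identification from freely chosen states. The gap can be infinite in low degree, but for every finite group it is bounded in high degree, and for permutation groups it vanishes. The comparison also yields explicit values for the known-symmetry benchmark used in adaptive symmetry discovery.

Several questions remain. The constants in Theorem~\ref{thm:main} depend on $G$, and our proof gives no explicit value for $k_0$. We do not know whether $T_k(G)=\lceil\tau_k(G)\rceil$ for every group once $k$ is large. It would also be useful to have analogues for compact Lie groups, where the zero set used in our proof is no longer finite. Finally, our statements concern ranks, and the conditioning of the design matrices near the threshold would have to be understood before drawing conclusions about noisy data.

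\newpage
\appendix

\section{Preliminaries}\label{app:prelim}

This appendix states the classical results that we use and derives two simple consequences.

\subsection{Invariants and equivariant maps}

Let $a=|G|$, and write
\[
R=\CC[V],\qquad A=R^G,\qquad M=(R\otimes V)^G
\]
for the polynomials, the invariant polynomials, and the equivariant polynomial maps. A subscript $\le j$ restricts to degree at most $j$. Thus $M_{\le k}=\mathcal F^G_{\le k}$ and $N_k=\dim A_{\le k}$. For a linear space $L$ of polynomial maps, put $L(x)=\{s(x):s\in L\}$. The \emph{rank} of $L$ is $\max_x\dim L(x)$, which is attained at generic $x$.

\paragraph{Classical invariant theory.}
The following facts can be found in \citet{Stanley}.
\begin{itemize}
\item The ring $A$ separates orbits and is generated in degrees at most $a$. Both $R$ and $M$ are finitely generated graded $A$-modules (Hilbert, Noether).
\item There are $d$ homogeneous invariants of degree $a$ whose only common zero is the origin (Dade).
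\item The ring $B=R^{G_0}$ is a polynomial ring on $d$ homogeneous generators, and $R$ is a free $B$-module (Chevalley--Shephard--Todd).
\end{itemize}
If a rational function has poles only at roots of unity, all of order at most $p$, then its Taylor coefficients are $O(k^{p-1})$. In \eqref{eq:molien}, only the identity contributes a pole of order $d+1$. Hence
\begin{equation}\label{eq:growth}
\frac{m_\sigma(k)}{d_\sigma},\quad N_k,\quad \tau_k(G)
\qquad\text{are all equal to}\qquad
\frac{k^d}{d!\,a}+O(k^{d-1}).
\end{equation}

\begin{lemma}[Interpolation on a free orbit]\label{lem:free}
Let $z\in V$ have trivial stabilizer, and let $V'$ be a representation of $G$. An equivariant map $V\to V'$ of degree at most $a$ can take any value at $z$. One of degree at most $2a$ can have any value and any derivative at $z$.
\end{lemma}

\begin{proof}
Choose a product $p$ of $a-1$ affine functions that equals $1$ at $z$ and vanishes on the rest of $Gz$. The map $\sum_gp(gx)g^{-1}v$ is equivariant and equals $v$ at $z$. For an affine map $\ell:V\to V'$, the equivariant map $\sum_gp(gx)^2g^{-1}\ell(gx)$ has the same value and derivative at $z$ as $p^2\ell$, and these can be prescribed through $\ell$.
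\end{proof}

\paragraph{Equivariant frames.}
By Lemma~\ref{lem:free}, we may fix $F_1,\ldots,F_d\in M_{\le a}$ and $\eta_1,\ldots,\eta_d\in(R_{\le a}\otimes V^*)^G$ whose values form bases of $V$ and $V^*$ at some point with trivial stabilizer. Let $V^\circ$ be the set of all such points. It is Zariski open and $G$-stable. For $s\in M_{\le k}$, the pointwise pairing $\eta_i(s)$ belongs to $A_{\le k+a}$.

\paragraph{Equations of bounded degree.}
By a \emph{system of degree at most $c$}, we mean a tuple $\Psi$ of $d$ elements of $(R_{\le c}\otimes V^*)^G$, some of which may be zero. It defines an $A$-linear map $\Psi:M\to A^d$.

\begin{lemma}[Finitely many growth functions]\label{lem:finite}
As $\Psi$ ranges over the systems of degree at most $c$, only finitely many functions $k\mapsto\dim(\ker\Psi\cap M_{\le k})$ occur.
\end{lemma}

\begin{proof}
Homogenize with a new variable $y$. Then $\Psi$ becomes a map $M[y]\to A[y]^d$ of degree $c$ between finitely generated graded $A[y]$-modules, whose degree-$k$ part is $\Psi:M_{\le k}\to A_{\le k+c}^d$. It suffices to show that the cokernels have finitely many Hilbert functions.

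Let $P$ be the coordinate ring of an irreducible closed set of systems. The cokernel of the universal map is a finitely generated graded module over $P\otimes A[y]$, and its formation commutes with specialization. By generic freeness \citep[Theorem~14.4]{Eisenbud}, all its graded components become free over $P$ after inverting one nonzero element of $P$. The Hilbert function is therefore constant on a dense open subset. Noetherian induction completes the proof.
\end{proof}

\subsection{Complete intersections and uniform position}\label{app:ci}

Let $q_1,\ldots,q_d\in R$ have degree $n$. Assume that their top-degree forms vanish simultaneously only at the origin, and that their Jacobian determinant $\operatorname{Jac}$ is nonzero on their common zero set $Z$. Then $|Z|=n^d$. Write $\bR_j\subseteq\CC^Z$ for the restriction of $R_{\le j}$ to $Z$. We use two classical facts; see \citet[Chapter~5]{GH} and \citet{EGH}.

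\paragraph{Max Noether's theorem.}
Every polynomial $p$ vanishing on $Z$ has the form $\sum_ih_iq_i$ with $\deg h_i\le\deg p-n$. In particular, no nonzero polynomial of degree less than $n$ vanishes on $Z$, and
\begin{equation}\label{eq:noether}
\dim\{p\in R_{\le n+c}:p|_Z=0\}\le d\binom{c+d}{d}.
\end{equation}

\paragraph{Cayley--Bacharach duality.}
For the nondegenerate form $\langle p,p'\rangle=\sum_{z\in Z}p(z)p'(z)/\operatorname{Jac}(z)$ on $\CC^Z$,
\begin{equation}\label{eq:duality}
\bR_j^{\,\perp}=\bR_{j^*},\qquad j^*\coloneqq d(n-1)-1-j .
\end{equation}
Orthogonality is the Euler--Jacobi formula. The dimensions are complementary because $\dim\bR_j$ is the number of $\alpha\in\{0,\ldots,n-1\}^d$ with $\sum_i\alpha_i\le j$.

\paragraph{Uniform position theorem.}
Let $X$ be an irreducible complex affine variety of dimension $d$. As $d$ general affine hyperplanes vary, monodromy acts on their finite intersection with $X$ as the full symmetric group. For curves, see \citet{Harris} and \citet[Chapter~III, \S1]{ACGH}. The general case follows by fixing $d-1$ of the hyperplanes, which cut out an irreducible curve by Bertini's theorem.

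\section{Proofs of Main Results}\label{app:proofs}

We abbreviate $\tau_k=\tau_k(G)$. The first three subsections develop the ingredients of Theorem~\ref{thm:main}, and the fourth combines them.

\subsection{Two properties of generic trajectories}

For a finite-dimensional space $E$ of polynomial maps on $V$, define
\[
\kappa_E(T)\coloneqq\min_{(f,x_0)\in M_{\le k}\times V}
\dim\{s\in E:s(x_0)=\cdots=s(x_{T-1})=0\}.
\]
The evaluation matrix is polynomial in $(f,x_0)$, so the minimum is attained on a dense Zariski open set. Thus $T_k(G)$ is the first $T$ with $\kappa_E(T)=0$ for $E=M_{\le k}$.

\begin{lemma}[Every transition makes progress]\label{lem:progress}
If $k\ge2a$ and $\kappa_E(T)>0$, then $\kappa_E(T+1)<\kappa_E(T)$.
\end{lemma}

\begin{proof}
The shift $(f,x)\mapsto(f,f(x))$ has invertible differential at $f=\mathrm{id}$, and hence is dominant. For almost every trajectory, all windows of consecutive states therefore have kernels of the generic dimension.

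Suppose that $\kappa_E(T+1)=\kappa_E(T)$. Then every window of length $T+1$ has the same kernel as each of its two subwindows of length $T$. Consequently, all windows of length $T$ have the same kernel, and $\kappa_E(T')=\kappa_E(T)>0$ for all $T'\ge T$. To obtain a contradiction, it suffices to find one trajectory on which no nonzero polynomial vanishes.

By Lemma~\ref{lem:free}, some $f\in M_{\le k}$ has a fixed point with derivative $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$, where the $\lambda_i$ are reciprocals of distinct primes. Poincar\'e's theorem states that a holomorphic map is linearizable near an attracting fixed point without resonances \citep[\S25]{Arnold}. It provides a local biholomorphism $\varphi$ with $f\circ\varphi=\varphi\circ\Lambda$. Let $x_0=\varphi(y)$, where $y$ is small and has no zero coordinate. For a nonzero polynomial $p$, write $p\circ\varphi=\sum_\alpha c_\alpha y^\alpha$. Then
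\[
p(x_t)=\sum_\alpha c_\alpha y^\alpha(\lambda^\alpha)^t,
\]
and the series converges absolutely at $t=0$. The numbers $\lambda^\alpha$ are reciprocals of distinct integers. The largest one with $c_\alpha\ne0$ dominates as $t\to\infty$, so $p(x_t)\ne0$ for large $t$.
\end{proof}

\begin{lemma}[Anti-integrable limit]\label{lem:shadow}
Let $F\in M_{\le k}$, and let $z_0,\ldots,z_{T-1}$ be zeros of $F$ at which its derivative is invertible. Then
\[
\kappa_E(T)\le\dim\{s\in E:s(z_0)=\cdots=s(z_{T-1})=0\}.
\]
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the local inverse of $F$ with $\varphi_t(0)=z_t$. For small $\varepsilon\ne0$, set $x_{T-1}=z_{T-1}$ and define $x_t=\varphi_t(\varepsilon x_{t+1})$ backward in time. These states form a trajectory of $F/\varepsilon\in M_{\le k}$, and $x_t\to z_t$ as $\varepsilon\to0$. A nonzero minor of the evaluation matrix at $(z_t)$ remains nonzero at $(x_t)$ when $\varepsilon$ is small.
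\end{proof}

\subsection{Counting equivariant maps of given rank}\label{app:count}

\paragraph{Factoring out the reflections.}
The module $\wM=(R\otimes V)^{G_0}$ is a graded direct summand of the free $B$-module $R\otimes V$, so it is free. Since $G_0$ is normal, $G$ acts on $B$ and on $\wM$, and $M=\wM^G$. Let $B_+$ be the ideal of positive-degree elements, and choose a graded $G$-stable complement $\wU$ to $B_+\wM$. Then
\[
\wM=B\otimes\wU .
\]
Applying \eqref{eq:growth} to $G_0$ shows that $\dim\wU=d$. Let $\xi_1,\ldots,\xi_d$ be a homogeneous basis of $\wU$, with degrees $e_1,\ldots,e_d$. By Lemma~\ref{lem:free} for $G_0$, the vectors $\xi_i(x)$ form a basis of $V$ whenever $x$ has trivial stabilizer. The least of the degrees $e_i$ is $e$, and the degree-$e$ part of $\wU$ is $U$.

\begin{lemma}[Lower bound]\label{lem:lower}
For every $k\ge1$, we have $\Treset_k(G)\ge\tau_k$.
\end{lemma}

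\begin{proof}
Let $V_\sigma\subseteq U$ be irreducible, and put $L=(B\otimes V_\sigma)^G\cap M_{\le k}$. Since $G_0$ acts trivially on $V_\sigma$, we have $(R\otimes V_\sigma)^G=(B\otimes V_\sigma)^G$, and so $\dim L=m_\sigma(k-e)$. At every point $x$, the space $L(x)$ lies in $\{\xi(x):\xi\in V_\sigma\}$. Each state therefore imposes at most $d_\sigma$ conditions on $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refl}]
Here $M_{\le k}=\bigoplus_iA_{\le k-e_i}\,\xi_i$ and $\tau_k=N_{k-e}$. The states of a generic finite trajectory have trivial stabilizers, since this is an open condition that can be met with $f=\mathrm{id}$. At such a state, $\sum_is_i\xi_i$ vanishes only if every $s_i$ vanishes. By Lemma~\ref{lem:progress} with $E=A_{\le k-e}$, a generic trajectory of length $N_{k-e}$ forces all $s_i$ to be zero. Lemma~\ref{lem:lower} gives the matching lower bound.
\end{proof}

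The next proposition shows that the spaces used in Lemma~\ref{lem:lower} are eventually the largest for their rank.

\begin{proposition}[Growth of submodules]\label{prop:submodule}
Let $d\ge2$, and let $\cN\subseteq M$ be an $A$-submodule of rank at most $r$. Then $\dim(\cN\cap M_{\le k})\le r\tau_k$ for all $k$ beyond a threshold that may depend on $\cN$.
\end{proposition}

The proof needs the second term in the growth of these spaces. Let the scalar matrices in $G$ and in $G_0$ form cyclic groups of orders $b$ and $b_0$, respectively. Let $G_1$ be generated by $G_0$ and the scalars in $G$. The degrees occurring in $A$ and $B$ are multiples of $b$ and $b_0$, respectively. Those occurring in $M$ are $1$ modulo $b$, and those occurring in $\wM$ are $1$ modulo $b_0$.

Lowering $k$ to the nearest integer that is $1$ modulo $b$ does not change $M_{\le k}$. It therefore changes neither $\Trep_k(G)$ nor, by the proof of Lemma~\ref{lem:lower}, the number $\tau_k$. For the rest of this subsection we assume $k\equiv1\pmod b$. With $B_j$ denoting the homogeneous part of degree $j$, put
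\[
B[j]=B_j\oplus B_{j-b}\oplus B_{j-2b}\oplus\cdots,\qquad\beta(j)=\dim B[j].
\]
Then $\wM^{G_1}_{\le k}=\bigoplus_iB[k-e_i]\,\xi_i$.

\begin{lemma}[Recognizing elements of $G_0$]\label{lem:recognize}
Let $g\in\mathrm{GL}(V)$, and suppose that $p(gx)=p(x)$ for all $p\in B$ and all $x$ in a set $Y$. Then $g\in G_0$ if either \textup{(i)} $Y=V$, or \textup{(ii)} $Y$ is a hypersurface and $g\in G$.
\end{lemma}

\begin{proof}
Since $B$ separates $G_0$-orbits, $Y$ is covered by the fixed spaces of the finitely many maps $g_0g$ with $g_0\in G_0$. In case (i), one of these maps is the identity. In case (ii), one of them is the identity or a reflection in $G$, and so belongs to $G_0$.
\end{proof}

\begin{lemma}[Second-order counts]\label{lem:second}
Let $d\ge2$. For every fixed graded $G$-stable $B$-submodule $\cL\subseteq\wM$,
\begin{equation}\label{eq:trace}
\dim\cL^G_{\le k}=\frac{\dim\cL^{G_1}_{\le k}}{[G:G_1]}+O(k^{d-2}).
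\end{equation}
Moreover, there is $\gamma>0$ such that, for every $i$,
\begin{equation}\label{eq:shift}
\beta(k-e_i)=\beta(k-e)-\gamma(e_i-e)k^{d-1}+O(k^{d-2}).
\end{equation}
\end{lemma}

\begin{proof}
Fix $g\in G$. Diagonalizing $g$ on a graded $G$-stable complement to $B_+^2$ in $B_+$ gives generators $y_1,\ldots,y_d$ of $B$, of degrees $\nu_i$, with $y_i(gx)=\lambda_iy_i(x)$. If $g\notin G_0$, then at most $d-2$ of the $\lambda_i$ equal $1$. Otherwise, Lemma~\ref{lem:recognize}(ii) would apply on the zero set of the remaining generator.

A finite equivariant graded free resolution of $\cL$ over $B$ gives a polynomial $P$ with
\[
\sum_j\operatorname{tr}\bigl(g^{-1}\mid\cL_{\le j}\bigr)t^j=\frac{P(t)}{(1-t)\prod_i(1-\lambda_it^{\nu_i})}.
\]
Suppose that $g\notin G_1$. The pole at $1$ has order at most $d-1$, by the preceding paragraph. A pole of order $d$ at $\zeta\ne1$ would mean that $\zeta g$ fixes every $y_i$. Then $\zeta g\in G_0$ by Lemma~\ref{lem:recognize}(i), so that $\zeta I\in G$ and $g\in G_1$, a contradiction. Hence the traces are $O(k^{d-2})$ for all $g\notin G_1$. Averaging over $G$ proves \eqref{eq:trace}.

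Next,
\[
\sum_j\beta(j)t^j=\frac1{(1-t^b)\prod_i(1-t^{\nu_i})}.
\]
Let $\zeta$ be a root of unity with $\zeta I\notin G_0$. If $\zeta^b=1$, then at most $d-2$ of the numbers $\zeta^{\nu_i}$ equal $1$, by the first paragraph. If $\zeta^b\ne1$, then at most $d-1$ of them do, by Lemma~\ref{lem:recognize}(i). In either case, the pole at $\zeta$ has order at most $d-1$.

As a function of $t^{b_0}$, the series thus has a pole of order $d+1$ at $1$ and no other pole of order above $d-1$. On multiples $j$ of $b_0$, it follows that $\beta(j)$ is a polynomial of degree $d$ with positive leading coefficient, up to $O(j^{d-2})$. Since $b_0$ divides every $k-e_i$, this proves \eqref{eq:shift}.
\end{proof}

Apply Lemma~\ref{lem:second} to $B\otimes U'$, where $U'\subseteq\wU$ is nonzero, graded and $G$-stable. Taking $U'\subseteq U$ shows that $\tau_k=\beta(k-e)/[G:G_1]+O(k^{d-2})$. In general, if $\bar e$ is the mean degree of a homogeneous basis of $U'$, we obtain
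\begin{equation}\label{eq:mean}
\frac{\dim(B\otimes U')^G_{\le k}}{\dim U'}
=\tau_k-\frac{\gamma(\bar e-e)}{[G:G_1]}\,k^{d-1}+O(k^{d-2}).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:submodule}]
Let $\cL\subseteq\wM$ be the $B$-module generated by the top-degree forms of the elements of $\cN$. It is graded and $G$-stable, and
\[
\dim(\cN\cap M_{\le k})\le\dim\cL^G_{\le k}.
\]
A nonzero minor of top-degree forms is the top-degree form of the corresponding minor, so $\cL$ has rank at most $r$. After decreasing $r$, we may assume that its rank is exactly $r$, and that $r\ge1$.

Write elements of $\cL$ as $s=\sum_is_i\xi_i$, and let $\mathbb K$ be the fraction field of $B$. The space $\mathbb K\cL$ has dimension $r$ over $\mathbb K$. Among the $r$-element sets $I$ for which $(s_i)_{i\in I}$ are coordinates on this space, choose one minimizing $\sum_{i\in I}e_i$. Then
\[
s_j=\sum_{i\in I}\psi_{ji}s_i\qquad(s\in\cL,\ j\notin I).
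\]
By Cramer's rule, $\psi_{ji}\in\mathbb K$ is homogeneous of degree $e_i-e_j$. If $\psi_{ji}\ne0$, then $j$ can replace $i$ in $I$, so this degree is at most zero.

\paragraph{Constant coefficients.}
Suppose that every $\psi_{ji}$ is constant. Then $U'=\wU\cap\mathbb K\cL$ is a graded $G$-stable space of dimension $r$, and $\cL\subseteq B\otimes U'$. Split $U'$ into homogeneous irreducible summands. For each summand, the left side of \eqref{eq:mean} is at most $\tau_k$ when $k$ is large. This holds by the definition of $\tau_k$ if its degree is $e$, and by \eqref{eq:mean} otherwise. Summing gives the claim.

\paragraph{Nonconstant coefficients.}
Otherwise, some $\psi_{ji}$ is nonconstant of nonpositive degree, and hence does not belong to $B$. For this $j$, clear denominators to obtain $ws_j=\sum_{i\in I}u_is_i$, where $w$ and the $u_i$ are homogeneous elements of $B$ with no common factor and $w$ is nonconstant. Choose a prime factor $p$ of $w$ and an index $l\in I$ with $p\nmid u_l$. The injection
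\[
\cL^{G_1}_{\le k}\longrightarrow\bigoplus_{i\in I}B[k-e_i]
\]
lands in the kernel of $(s_i)\mapsto\sum_iu_is_i\bmod p$. The codimension of its image is therefore at least the dimension of the image of $B[k-e_l]$ in the graded domain $B/(p)$. We claim that this dimension is $\Omega(k^{d-1})$.

The degrees occurring in $B/(p)$ are closed under addition, so their residues form a subgroup of $\mathbb Z/b$. A scalar of $G$ acting trivially on $B/(p)$ lies in $G_0$, by Lemma~\ref{lem:recognize}(ii). The subgroup therefore contains all multiples of $b_0$, and in particular $1-e_l$. Fix a homogeneous $h\in B\setminus(p)$ with $\deg h\equiv1-e_l\pmod b$. Then
\[
h\,A_{\le k-e_l-\deg h}\subseteq B[k-e_l].
\]
The domain $B/(p)$ has dimension $d-1$ and is integral over the image of $A$. That image thus contains $d-1$ algebraically independent elements, and counting monomials in them proves the claim.

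By \eqref{eq:shift}, we conclude that $\dim\cL^{G_1}_{\le k}\le r\beta(k-e)-\Omega(k^{d-1})$. Now \eqref{eq:trace} gives $\dim\cL^G_{\le k}\le r\tau_k-\Omega(k^{d-1})$.
\end{proof}

\subsection{A finite set of reset states}\label{app:states}

Throughout this subsection, $d\ge2$ and $k$ is large. All implied constants depend only on $G$. Let $n$ be the largest multiple of $a$ with $n\le k-a$, so that $k-n<2a$. Choose generic $q_1,\ldots,q_d\in A_{\le n}$, and let $Z\subseteq V$ be their common zero set. Let $\cZ$ be a set of representatives for its $G$-orbits. For a space $E$ of equivariant maps or invariant polynomials and a subset $S\subseteq\cZ$, write $E_S$ for the subspace vanishing on $S$.

\begin{lemma}[Properties of $Z$]\label{lem:uniform}
The polynomials $q_i$ satisfy the assumptions of Appendix~\ref{app:ci}, and $Z\subseteq V^\circ$. In particular, $|\cZ|=n^d/a$. Furthermore:
\begin{enumerate}
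\item[\textup{(i)}] The map $F=\sum_iq_iF_i\in M_{\le k}$ vanishes on $Z$ and has invertible derivative there.
\item[\textup{(ii)}] If $E=M_{\le k}$, or $E=A_{\le j}$ with $j\le2k$, then $\dim E_S$ depends only on $|S|$.
\item[\textup{(iii)}] For $j\le2k$, an element of $A_{\le j}$ with at least $N_j$ zeros in $\cZ$ vanishes on $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition on top-degree forms is open, and it holds for the $(n/a)$-th powers of Dade's invariants. Subtracting a generic constant vector from $q=(q_1,\ldots,q_d)$ makes zero a regular value. It also makes $Z$ avoid $V\setminus V^\circ$, whose image under $q$ has dimension less than $d$. For $z\in Z$, the derivative of $F$ is $\sum_iF_i(z)\otimes dq_i(z)$, which is invertible because both families are bases. This proves (i).

Since $A_{\le n}$ contains generators of $A$, it embeds $V/G$ as an irreducible affine variety, and $Z/G$ is a general linear section. Over a dense open set $\Omega$ of tuples $q$, the ordered $t$-tuples of distinct points of $Z/G$ form a finite unramified cover $\Omega_t\to\Omega$. By the uniform position theorem, $\Omega_t$ is irreducible. The dimension of the subspace of $E$ vanishing on a tuple of orbits is upper semicontinuous, and hence constant outside a proper closed subset of $\Omega_t$. The image of that subset is a proper closed subset of $\Omega$. Avoiding finitely many such images gives (ii).

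By (ii), the numbers
\begin{equation}\label{eq:delta}
\delta_t\coloneqq\dim E_S(z)=\dim E_S-\dim E_{S\cup\{z\}}
\qquad(|S|=t,\ z\in\cZ\setminus S)
\end{equation}
are well defined. They are nonincreasing in $t$, and their sum is at most $\dim E$. If an element of $E=A_{\le j}$ has exactly $t<|\cZ|$ zeros in $\cZ$, then $\delta_t\ge1$. Hence $t+1\le N_j$, which proves (iii).
\end{proof}

From now on, $\delta_t$ denotes the numbers \eqref{eq:delta} for $E=M_{\le k}$. They are at most $d$.

\begin{lemma}[Stationarity]\label{lem:plateau}
Suppose that $t+2\le|\cZ|$ and $\delta_t=\delta_{t+1}=r$. Then there is a subspace $L\subseteq M_{\le k}$ with $\dim L\ge r(t+1)$ and $\dim L(z)=r$ for every $z\in Z$.
\end{lemma}

\begin{proof}
Fix $z\in\cZ$. If two $t$-element subsets $S,S'$ of $\cZ\setminus\{z\}$ differ by one exchange, then $E_S(z)$ and $E_{S'}(z)$ both contain $E_{S\cup S'}(z)$. All three spaces have dimension $r$, so they coincide. Any two such subsets are joined by a sequence of exchanges. Thus $L_z\coloneqq E_S(z)$ does not depend on $S$.

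Let $L=\{s\in E:s(z)\in L_z\text{ for all }z\in\cZ\}$. It contains $E_S$ whenever $|S|=t$, so $L(z)=L_z$. By equivariance, $\dim L(z)=r$ on all of $Z$. Finally, let $S$ have $t+1$ elements. For each $z\in S$, the space $E_{S\setminus\{z\}}\subseteq L$ maps onto $L_z$ and vanishes at the other points of $S$. Hence $L$ maps onto $\bigoplus_{z\in S}L_z$.
\end{proof}

The following proposition is the main step. It turns a rank condition on $Z$ into equations on $V$.

\begin{proposition}[Extension from $Z$]\label{prop:extension}
There is a constant $c$ with the following property for all large $k$. Let $1\le r\le d$, and let $L\subseteq M_{\le k}$ satisfy $\dim L\ge r\tau_k$ and $\dim L(z)=r$ for all $z\in Z$. Then there is a system $\Psi$ of degree at most $c$ such that $\ker\Psi$ has rank at most $r$ and $\dim\Psi(L)\le c$.
\end{proposition}

\begin{proof}
If $r=d$, take $\Psi=0$. Assume $r<d$.

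\paragraph{Coordinates on $Z$.}
Replace $\eta_1,\ldots,\eta_d$ by generic constant linear combinations. Then $\eta_1(z),\ldots,\eta_r(z)$ are coordinates on $L(z)$ for every $z\in Z$. There are thus unique functions $\phi_{il}\in\CC^Z$, for $l\le r<i$, such that
\begin{equation}\label{eq:graph}
\eta_i(s)=\sum_{l\le r}\phi_{il}\,\eta_l(s)\quad\text{on }Z\qquad(s\in L).
\end{equation}
By uniqueness, these functions are $G$-invariant.

Put $\ell=k+a$, and consider the map $L\to A_{\le\ell}^{\,r}$ given by $s\mapsto(\eta_1(s),\ldots,\eta_r(s))$. Its kernel consists of maps vanishing on $Z$, so it has dimension $O(1)$ by \eqref{eq:noether}. By \eqref{eq:growth}, its image has codimension at most
\[
rN_\ell-r\tau_k+O(1)=O(k^{d-1}).
\]
Fix one function $\phi=\phi_{il}$. Intersecting the image with the $l$-th summand and using \eqref{eq:graph}, we find that
\begin{equation}\label{eq:almost}
\phi p\in\bR_\ell\quad\text{for all $p$ in a subspace of $A_{\le\ell}$ of codimension }O(k^{d-1}).
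\end{equation}

\paragraph{Raising the degree.}
Define
\[
\Delta_j\coloneqq\dim\bigl((\phi\bR_j+\bR_j)/\bR_j\bigr).
\]
Fix finitely many homogeneous generators $\omega$ of $R$ as an $A$-module, of degrees at most $c_1$. Then $R_{\le\ell}\subseteq\sum_\omega\omega A_{\le\ell}$. By \eqref{eq:almost}, the space $\phi\bR_\ell$ lies in the sum of $\bR_{\ell+c_1}$ and a space of dimension $O(k^{d-1})$. Since $\dim\bR_{\ell+c_1}-\dim\bR_\ell=O(k^{d-1})$, we obtain $\Delta_\ell=O(k^{d-1})$.

Let $X_1,\ldots,X_d$ be the coordinate functions. If $0\le h\le j/d$, every monomial of degree greater than $j$ is divisible by some $X_\nu^h$. Hence
\[
R_{\le j+h}=R_{\le j}+\sum_{\nu=1}^dX_\nu^hR_{\le j},
\qquad\text{and so}\qquad
\Delta_{j+h}\le(d+1)\Delta_j .
\]
A number of such steps bounded in terms of $d$ leads from $\ell$ to any degree between $\ell$ and $dn$. Thus $\Delta_j=O(k^{d-1})$ throughout this range.

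\paragraph{Lowering the degree.}
By \eqref{eq:duality}, $\Delta_j$ is the rank of the bilinear form $(p,p')\mapsto\langle\phi p,p'\rangle$ on $\bR_j\times\bR_{j^*}$. Since $\langle\phi p,p'\rangle=\langle p,\phi p'\rangle$, it follows that $\Delta_j=\Delta_{j^*}$.

From now on, fix $j=\lfloor(n-1)/2\rfloor$. As $d\ge2$, we have $\ell\le j^*\le dn$ for large $k$, and so $\Delta_j=O(k^{d-1})$. This holds for each $\phi_{il}$. Therefore
\[
J\coloneqq\{p\in R_{\le j}:\phi_{il}\,p\in\bR_j\text{ for all }i,l\}
\]
has codimension $O(k^{d-1})$ in $R_{\le j}$.

\paragraph{Rational functions of bounded degree.}
For $p\in J$, there are unique $p_{il}\in R_{\le j}$ with $p_{il}=\phi_{il}p$ on $Z$, because $j<n$. For $p,p'\in J$, the polynomial $p_{il}p'-p'_{il}p$ vanishes on $Z$ and has degree less than $n$, so it is zero. Thus the rational functions $\psi_{il}=p_{il}/p$ do not depend on $p\in J\setminus\{0\}$.

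Write $\psi_{il}=u_{il}/w$, where $w$ and the $u_{il}$ have no factor common to all of them. Let $D$ be the largest of their degrees. Every $p\in J$ then has the form $hw$, with $p_{il}=hu_{il}$, and so $\deg h\le j-D$. Consequently,
\[
\dim R_{\le j}-\dim R_{\le j-D}\le\dim R_{\le j}-\dim J=O(k^{d-1}).
\]
The left side is at least a positive constant times $\min\{D,j/2\}\,j^{d-1}$. Hence $D=O(1)$.

Since $N_j=\Theta(k^d)$, the space $J$ contains a nonzero invariant, which we fix and call $p$. Its $p_{il}$ are invariant by uniqueness, and therefore so are the $\psi_{il}$. Replace $w$ by $\prod_{g\in G}w\circ g$, and redefine $u_{il}=w\psi_{il}$. Now $w$ and the $u_{il}$ are invariant polynomials of bounded degree. Define
\[
\Psi_i=w\,\eta_i-\sum_{l\le r}u_{il}\,\eta_l\quad(i>r),\qquad\Psi_i=0\quad(i\le r).
\]
This system has degree at most a constant $c_2$. Its $d-r$ nonzero covectors are independent at a generic point, so $\ker\Psi$ has rank at most $r$.

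\paragraph{Cancelling the denominator.}
On $Z$, we have $pu_{il}=wp_{il}=wp\,\phi_{il}$. By \eqref{eq:graph}, it follows that $p\,\Psi_i(s)$ vanishes on $Z$ for every $s\in L$. The invariant $p$ is nonzero of degree less than $n$, so it does not vanish on all of $Z$. By Lemma~\ref{lem:uniform}(iii), it has fewer than $N_j$ zeros in $\cZ$. Thus $\Psi_i(s)\in A_{\le k+c_2}$ has more than $|\cZ|-N_j$ zeros in $\cZ$. By \eqref{eq:growth},
\[
\frac{N_j+N_{k+c_2}}{|\cZ|}\longrightarrow\frac{2^{-d}+1}{d!}\le\frac58 .
\]
For large $k$, a second application of Lemma~\ref{lem:uniform}(iii) shows that $\Psi_i(s)$ vanishes on $Z$. Since $k+c_2-n=O(1)$, the bound \eqref{eq:noether} gives $\dim\Psi(L)=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is Lemma~\ref{lem:lower}, and the second holds by definition. If $d=1$, then $G$ is generated by reflections and Proposition~\ref{prop:refl} applies. Let $d\ge2$.

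\paragraph{Spaces of constant rank on $Z$.}
Let $c$ be the constant of Proposition~\ref{prop:extension}. By Lemma~\ref{lem:finite}, the threshold in Proposition~\ref{prop:submodule} can be chosen uniformly over the kernels of all systems of degree at most $c$. For all large $k$, every $L\subseteq M_{\le k}$ with $\dim L(z)=r\ge1$ on $Z$ therefore satisfies
\begin{equation}\label{eq:hall}
\dim L\le r\tau_k+c .
\end{equation}
Indeed, either $\dim L<r\tau_k$, or Proposition~\ref{prop:extension} applies and $\dim L\le\dim(\ker\Psi\cap M_{\le k})+c$.

\paragraph{Selecting states.}
Put $t_0=\lceil\tau_k+c\rceil$ and $t_1=t_0+d$. Since $|\cZ|/\tau_k\to d!\ge2$, we have $t_1+2\le|\cZ|$ for large $k$. If $\delta_t=\delta_{t+1}>0$, then Lemma~\ref{lem:plateau} and \eqref{eq:hall} give $t+1\le\tau_k+c$. From $t_0$ onward, the sequence $\delta_t\le d$ thus decreases strictly until it reaches zero. Hence $\delta_{t_1}=0$.

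Choose any $t_1$ points of $\cZ$. An element of $M_{\le k}$ vanishing at these points vanishes on all of $Z$. By \eqref{eq:noether}, such elements form a space whose dimension is at most an integer $c'$ independent of $k$.

\paragraph{Passing to a trajectory.}
By Lemma~\ref{lem:uniform}(i) and Lemma~\ref{lem:shadow}, we have $\kappa_E(t_1)\le c'$ for $E=M_{\le k}$. Lemma~\ref{lem:progress} then gives $\kappa_E(t_1+c')=0$. Therefore
\[
T_k(G)\le\tau_k+c+c'+d+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The leading term follows from Theorem~\ref{thm:main} and \eqref{eq:growth}. If $V^{G_0}\ne0$, then $e=0$ and $U\subseteq V$. Hence $\tau_k\le\Trep_k(G)\le T_k(G)\le\tau_k+C$.

Suppose now that $V^{G_0}=0$, so that $e=1$. The irreducible $G_0$-summands of $V$ are pairwise nonisomorphic. Indeed, some reflection acts nontrivially on each summand, and no reflection acts nontrivially on two.

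Decompose $V$ into irreducible $G$-summands $V_\pi$. Choose $\wU$ as a corresponding direct sum, with $(R\otimes V_\pi)^{G_0}=B\otimes\wU_\pi$ and $\dim\wU_\pi=d_\pi$. For $U'=\wU_\pi$, the left side of \eqref{eq:mean} is $m_\pi(k)/d_\pi$. The degree-one part of $\wU_\pi$ is $\operatorname{Hom}_{G_0}(V,V_\pi)$, whose dimension is the number of irreducible $G_0$-summands of $V_\pi$. Thus the mean degree of $\wU_\pi$ is $1$ if all these summands are lines, and exceeds $1$ otherwise.

If $G_0$ preserves no line, then \eqref{eq:mean} gives $\tau_k-\Trep_k(G)=\Theta(k^{d-1})$. If it preserves a line, then some $V_\pi$ contains such a line. Its $G$-translates are also $G_0$-stable and span $V_\pi$, so \eqref{eq:mean} gives $\Trep_k(G)\ge\tau_k-O(k^{d-2})$. Theorem~\ref{thm:main} completes both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perm}}

\begin{proof}
The trivial representation occurs in $V$, so $\Trep_k(G)\ge N_k$. It remains to exhibit one trajectory whose first $N_k$ states are determining.

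Let $\mathcal I_k$ be the set of exponent vectors of total degree at most $k$. Choose $w\in\mathbb Z_{>0}^d$ such that $\alpha\mapsto\langle w,\alpha\rangle$ is injective on $\mathcal I_k$, for instance $w_i=(k+1)^{i-1}$. Every permuted vector $gw$ has the same property. Define
\[
h(\alpha)=\max_{g\in G}\langle gw,\alpha\rangle,
\]
and let $g_\alpha$ attain the maximum. The function $h$ is constant on each $G$-orbit and takes different values on different orbits. Number the orbits $0,\ldots,N_k-1$ in increasing order of $h$, and let $t(\alpha)$ be the number of the orbit containing $\alpha$.

As in \citet{TW}, consider coordinatewise squaring, which is equivariant of degree two. Start at $x_0=(\lambda^{w_1},\ldots,\lambda^{w_d})$, and put $z_\alpha=g_\alpha x_{t(\alpha)}$. Evaluating all monomials at these points gives the square matrix
\[
\bigl[z_\alpha^{\,\alpha'}\bigr]_{\alpha,\alpha'\in\mathcal I_k}
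=\Bigl[\lambda^{2^{t(\alpha)}\langle g_\alpha w,\alpha'\rangle}\Bigr]_{\alpha,\alpha'\in\mathcal I_k}.
\]
A permutation $\theta$ of $\mathcal I_k$ contributes to its determinant a power of $\lambda$ with exponent
\[
\sum_\alpha2^{t(\alpha)}\langle g_\alpha w,\theta(\alpha)\rangle
\;\le\;\sum_\alpha2^{t(\alpha)}h(\theta(\alpha))
\;\le\;\sum_\alpha2^{t(\alpha)}h(\alpha).
\]
The second step is the rearrangement inequality. The two sequences $2^{t(\alpha)}$ and $h(\alpha)$ are ordered in the same way and have the same ties, so equality holds there only if $\theta$ preserves every orbit. In that case, equality in the first step requires
\[
\langle g_\alpha w,\theta(\alpha)\rangle=h(\alpha)=\langle g_\alpha w,\alpha\rangle
\]
for every $\alpha$, which forces $\theta(\alpha)=\alpha$.

The identity alone therefore attains the largest exponent, and the determinant is a nonzero polynomial in $\lambda$. Choose $\lambda$ where it does not vanish. An equivariant map of degree at most $k$ that vanishes at $x_0,\ldots,x_{N_k-1}$ vanishes at every $z_\alpha$, and so each of its coordinates is zero. Thus $T_k(G)\le N_k$.
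\end{proof}

\section{Notation}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$V$, $G$, $a$ & State space $\CC^d$, symmetry group, and its order\\
$G_0$, $G_1$ & Subgroups generated by reflections, and by reflections and scalars\\
$R$, $A$, $B$ & Polynomials, $G$-invariants, and $G_0$-invariants\\
$M$, $\wM$ & $G$-equivariant and $G_0$-equivariant polynomial maps\\
$U$, $e$ & Lowest-degree part of $\wM$, and its degree\\
$m_\sigma(k)$, $N_k$ & Multiplicities of $\sigma$ and of the trivial representation in the features\\
$T_k(G)$, $\Treset_k(G)$ & Identification thresholds without and with resets\\
$\Trep_k(G)$, $\tau_k(G)$ & Parameter count, and its correction for reflections\\
$\kappa_E(T)$ & Dimension of the part of $E$ vanishing on a generic trajectory\\
$Z$, $\cZ$ & Zero set of $d$ generic invariants, and its orbit representatives\\
$\bR_j$ & Restriction of $R_{\le j}$ to $Z$\\
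$\delta_t$ & Number of new conditions imposed by an orbit of $Z$ after $t$ others\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
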